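# CONDITIONAL EXPECTATION OF A MATRIX GIVEN A σ-LATTICE AND ITS CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brunk [4] showed that conditional expectation given a σ-lattice, although it is not linear, preserves bounds, satisfies Jensen's inequality and reduces every $L_p$ norm, $p>1$ (his Corollary 3.4 and Remark 3.3). One of his applications is the estimation of ordered variances. When the observations are vectors, the variances become nonnegative definite $d\times d$ matrices, ordered in the sense of Löwner. Calvin and Dykstra gave algorithms for such problems, for least squares in [5] and for maximum likelihood in [6]. The least squares operator is again projection on a convex cone, so it reduces the $L_2$ norm. We know of no earlier study of its $L_p$ bounds over general σ-lattices for $p\ne2$. Recent work on σ-lattices, such as [1], concerns real responses.

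We determine how far Brunk's inequalities extend to this operator. Let $C_p(d)$ be its best $L_p$ bound over all finite measure spaces, all σ-lattices and all nonnegative definite data (Section 2). Thus $C_p(1)=1$. For $d\ge2$ the results are as follows.

(a) If $2\le p\le3$, then $C_p(d)=1$. For no other $p\geq 1$ is $C_p(d)$ bounded in $d$.

(b) If $1\le p<2$, then $C_p(d)$ is of exact order $d^{1/p-1/2}$.

(c) $C_p(2)$ is finite for every finite $p$, but $C_\infty(d)=\infty$.

(d) If $d\ge3$, the critical exponent $p(d)=\inf\{p\ge2:C_p(d)=\infty\}$ is finite. As $d\to\infty$,

$$3+\frac{3}{(4d-4)^{1/3}}\ \le\ p(d)\ \le\ 3+\frac{6+o(1)}{(4d-4)^{1/3}}.\tag{1.1}$$

The main example is Theorem 4.1. For every $p>3$ and all sufficiently large $d$, it gives a *bounded* random matrix whose conditional expectation is not in $L_p$. The order of $p(d)-3$ is settled by (1.1), but we do not find its exact value. There is an analogy with elliptic systems, for which a little extra integrability survives ([9], [10]) although solutions can be unbounded [8].

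**2. Projection on the cone of measurable nonnegative definite matrices.** Matrices are real and symmetric, and $A\preceq B$ means that $B-A$ is nonnegative definite. A function of matrices is *increasing* if it preserves this order. We write $|A|=(\operatorname{tr}A^2)^{1/2}$, and $\lambda(A)$ for the greatest eigenvalue.

Let $(\Omega,\mathfrak A,\mu)$ be a finite measure space and $\mathfrak M\subset\mathfrak A$ a σ-lattice containing $\varnothing$ and $\Omega$. Null sets are ignored. As in [4], $R(\mathfrak M)$ is the class of real random variables $f$ with $[f>a]\in\mathfrak M$ for all $a$. Let $H$ be the Hilbert space of square integrable random $d\times d$ matrices, with $(X,Y)=\int\operatorname{tr}XY\,d\mu$. Set

$$K=\{Z\in H:\ Z\succeq0,\ \ v^TZv\in R(\mathfrak M)\text{ for all }v\in\mathbb R^d\}.$$

This is a closed convex cone. We denote by $E(X\mid\mathfrak M)$ its closest point to $X$. For $X\succeq0$ this is Brunk's operator if $d=1$, and the ordinary conditional expectation if $\mathfrak M$ is a σ-field.

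By Section 2 of [4], the operator reduces distances in $H$, and $Y=E(X\mid\mathfrak M)$ satisfies

$$(X-Y,\,Y-Z)\ge0\quad\text{for all }Z\in K.\tag{2.1}$$

Conversely, an element $Y$ of $K$ is $E(X\mid\mathfrak M)$ if

$$(Y-X,Z)\ge0\quad\text{for all }Z\in K,\text{ with equality for }Z=Y.\tag{2.2}$$

For $X\succeq0$ put $\|X\|_p=(\int\operatorname{tr}X^p\,d\mu)^{1/p}$ and $\|X\|_\infty=\operatorname{ess\,sup}\lambda(X)$. Then $C_p(d)$ is the least $C\le\infty$ such that $\|E(X\mid\mathfrak M)\|_p\le C\|X\|_p$ for all $\Omega,\mu,\mathfrak M$ and all $X\succeq0$ in $H$.

LEMMA 2.1. *Let $Z\in K$, and let $g$ be a continuous increasing real function on the nonnegative definite matrices. Then $g(Z)\in R(\mathfrak M)$. Hence, if $G$ is a continuous increasing map of these matrices into themselves and $G(Z)\in H$, then $G(Z)\in K$.*

PROOF. For $\epsilon>0$ and a fixed matrix $A$, the event that $Z+\epsilon I-A$ is positive definite is

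$$\bigcup_n\bigcap_{v\in\mathbb Q^d}[v^TZv\ge v^T(A-\epsilon I+I/n)v]\in\mathfrak M.$$

The set $[g(Z+\epsilon I)>a]$ is the union of these events over rational positive definite $A$ with $g(A)>a$. Thus $g(Z+\epsilon I)\in R(\mathfrak M)$. It follows that $[g(Z)\ge a]=\bigcap_n[g(Z+I/n)\ge a]\in\mathfrak M$ for all $a$, which proves the first statement. For the second, take $g=v^TGv$.

In particular, $|Z|$ and $\lambda(Z)$ belong to $R(\mathfrak M)$.

Most of our examples are on finite rooted trees, ordered so that each point $\omega$ other than the root lies below its parent $\omega^+$. The σ-lattice then consists of the upper sets, and $K$ consists of the $Z\succeq0$ with $Z(\omega)\preceq Z(\omega^+)$.

LEMMA 2.2. *On such a tree let $Y\in K$. Suppose matrices $\Lambda_\omega\succeq0$ are given, with $\Lambda_\omega=0$ at the root and $\Lambda_\omega[Y(\omega^+)-Y(\omega)]=0$ elsewhere. If for every $\omega$*

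$$\mu\{\omega\}[Y(\omega)-X(\omega)]=\sum_{\xi^+=\omega}\Lambda_\xi-\Lambda_\omega,\tag{2.3}$$

*then $Y=E(X\mid\mathfrak M)$.*

PROOF. We have $(Y-X,Z)=\sum\operatorname{tr}\Lambda_\omega[Z(\omega^+)-Z(\omega)]$, the root being omitted from the sum. This gives (2.2).

**3. Inequalities for the conditional expectation.** Throughout this section $X\in H$, $X\succeq0$ and $Y=E(X\mid\mathfrak M)$. Integrals are with respect to $\mu$ unless otherwise indicated.

A continuous function $\phi$ on $[0,\infty)$ is *operator convex* if $\phi((A+B)/2)\preceq(\phi(A)+\phi(B))/2$ for all $A,B\succeq0$ of every size. We use two facts from Chapter V of [2]. First, $y^s$ with $s>0$ is operator convex exactly when $1\le s\le2$. Second, a nonnegative operator convex $\phi$ with $\phi(0)=0$ has the form

$$\phi(y)=\alpha y+\beta y^2+\int_{(0,\infty)}\frac{y^2}{y+t}\,d\nu(t),\tag{3.1}$$

where $\alpha,\beta\ge0$ and $\nu$ is a positive measure with $\int(1+t)^{-1}d\nu<\infty$.

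THEOREM 3.1. *Let $\Phi$ be convex and continuously differentiable on $[0,\infty)$, with $\phi=\Phi'$ and $\Phi(0)=\phi(0)=0$. The inequality*

$$\int\operatorname{tr}\Phi(Y)\le\int\operatorname{tr}\Phi(X)\tag{3.2}$$

*holds for all $d,\Omega,\mu,\mathfrak M$ and $X\succeq0$ if and only if $\phi$ is operator convex.*

PROOF. For $t>0$ the map $G(A)=tI-t^2(A+tI)^{-1}$ is bounded and increasing, and $G(0)=0$. Taking $Z=G(Y)$ in (2.1) gives

$$(X-Y,\ Y^2(Y+tI)^{-1})\ge0.$$

Taking $Z=0$ gives $(X-Y,Y)\ge0$.

Suppose (3.1) holds. Define $\phi_n$ by replacing $\beta y^2$ by $\beta ny^2/(y+n)$ and restricting $\nu$ to $(0,n]$. Then $\phi_n$ is nondecreasing and of at most linear growth, and $(X-Y,\phi_n(Y))\ge0$. Its primitive $\Phi_n$, with $\Phi_n(0)=0$, is convex. Hence $\operatorname{tr}\Phi_n$ is convex, and

$$\operatorname{tr}\Phi_n(X)\ge\operatorname{tr}\Phi_n(Y)+\operatorname{tr}(X-Y)\phi_n(Y).$$

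Integration gives (3.2) for $\Phi_n$. Since $\Phi_n\uparrow\Phi$, it holds for $\Phi$.

Conversely, suppose (3.2) always holds. Let $A$ be positive definite, $D\succeq0$ and $Du=0$. Take two ordered points of equal mass. For small $\epsilon>0$, Lemma 2.2 shows that

$$X=(A+\epsilon uu^T,\ A+D-\epsilon uu^T)\quad\text{gives}\quad Y=(A,\ A+D).\tag{3.3}$$

Differentiating (3.2) at $\epsilon=0$, we find

$$u^T\phi(A+D)u\le u^T\phi(A)u.\tag{3.4}$$

Now let $A_1,A_2$ be positive definite, set $B=(A_1+A_2)/2$ and $F=(A_1-A_2)/2$, and take

$$A=\begin{pmatrix}B&F\\F&B\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&tI\end{pmatrix},\qquad u=\begin{pmatrix}v\\0\end{pmatrix}.$$

The right member of (3.4) is $v^T[\phi(A_1)+\phi(A_2)]v/2$. For nonreal $\zeta$, as $t\to\infty$,

$$u^T(A+D-\zeta)^{-1}u=v^T[B-\zeta-F(B+t-\zeta)^{-1}F]^{-1}v\ \to\ v^T(B-\zeta)^{-1}v.$$

So the spectral measure of $A+D$ at $u$ converges weakly to that of $B$ at $v$. Since $\phi$ is continuous and nonnegative, the lower limit of the left member of (3.4) is at least $v^T\phi(B)v$. Thus $\phi(B)\preceq[\phi(A_1)+\phi(A_2)]/2$. This extends to singular $A_i$ by continuity.

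(The corner of a block matrix is used here as in Davis [7]. The infinitesimal form of (3.4) says that the Löwner matrices of $\phi$ are conditionally negative definite. Bhatia and Sano [3] connected that property with operator convexity.)

COROLLARY 3.1. *If $2\le p\le3$, then $C_p(d)=1$ for every $d$.*

THEOREM 3.2. *If $1\le p<2$, then $C_p(d)\le d^{1/p-1/2}$.*

PROOF. For $t>0$, the matrix equal to $Y$ on $[|Y|>t]$ and to $0$ elsewhere belongs to $K$. By (2.1),

$$\int_{[|Y|\le t]}|Y|^2\le\int_{[|Y|\le t]}|X||Y|.$$

Integration against $t^{p-3}dt$ gives $\int|Y|^p\le\int|X||Y|^{p-1}$. Hence $\int|Y|^p\le\int|X|^p$ by Hölder's inequality. Finally, $\operatorname{tr}Y^p\le d^{1-p/2}|Y|^p$ and $|X|^p\le\operatorname{tr}X^p$.

To pass beyond $p=3$ we change $Y$ only where its greatest eigenvalue is large.

LEMMA 3.1. *Let $h=\lambda(Y)$ and $w=\min(h,M)$, where $0<M<\infty$. For $\epsilon>0$ and $j=2,3$,*

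$$\int w^\epsilon\operatorname{tr}Y^j\le\frac{\epsilon}{1+\epsilon}\int w^\epsilon h\operatorname{tr}Y^{j-1}+\int w^\epsilon\operatorname{tr}XY^{j-1}.\tag{3.5}$$

PROOF. Fix $t>0$ and put $U=[h>t]\in\mathfrak M$. Let $g$ be either the constant $t$ or the function $(1+st)y/(1+sy)$, where $s>0$. In each case $g$ is bounded, nonnegative and increasing on nonnegative definite matrices, and $g(y)\ge y$ on $[0,t]$.

Set $Z=g(Y)$ on $U$ and $Z=Y$ elsewhere. Since $g(Y)\succeq Y$ outside $U$,

$$[v^TZv>a]=[v^Tg(Y)v>a]\cap\big(U\cup[v^TYv>a]\big)\in\mathfrak M.$$

Thus $Z\in K$, and (2.1) gives $\int_U\operatorname{tr}(X-Y)(Y-g(Y))\ge0$.

In the two cases $y-g(y)$ is $y-t$ and $sy(y-t)/(1+sy)$ respectively. In the second case divide by $s$. Using $X\succeq0$, and in the second case letting $s\downarrow0$ by monotone convergence, we obtain

$$\int_{[h>t]}\operatorname{tr}Y^j\le\int_{[h>t]}\big(t\operatorname{tr}Y^{j-1}+\operatorname{tr}XY^{j-1}\big),\qquad j=2,3.$$

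Integrate against $\epsilon t^{\epsilon-1}dt$ over $(0,M)$ and use $w\le h$.

This integration over levels, followed by absorption of a term into the left member, is the device of Gehring [9].

THEOREM 3.3. *If $d\ge2$ and $3<p<3+3(4d-4)^{-1/3}$, then $C_p(d)<\infty$.*

PROOF. Put $b=(4d-4)^{1/3}/3$, $\kappa=1+b$ and $\epsilon=p-3$, so that $b\epsilon<1$. For $y\ge0$ we have $y^2\le\kappa y^3+4/(27\kappa^2)$. If $A\succeq0$ and $\lambda(A)=1$, apply this to the other $d-1$ eigenvalues:

$$\operatorname{tr}A^2\le1+\kappa(\operatorname{tr}A^3-1)+b^3/\kappa^2\le\kappa\operatorname{tr}A^3.$$

By homogeneity, $h\operatorname{tr}Y^2\le\kappa\operatorname{tr}Y^3$.

Suppose $\|X\|_p<\infty$. Then $J=\int w^\epsilon\operatorname{tr}Y^3$ is finite by Corollary 3.1. Put $\eta=(1-b\epsilon)/(1+\epsilon)>0$. From (3.5) and Hölder's inequality for traces and integrals,

$$\eta J\le\int w^\epsilon\operatorname{tr}XY^2\le J^{2/3}\Big(\int w^\epsilon\operatorname{tr}X^3\Big)^{1/3}.$$

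Since $\int w^p\le J$ and $(\operatorname{tr}X^3)^{p/3}\le d^{\epsilon/3}\operatorname{tr}X^p$, a second use of Hölder's inequality gives

$$\eta^3J\le J^{\epsilon/p}\big(d^{\epsilon/3}\|X\|_p^p\big)^{3/p}.$$

Thus $J\le\eta^{-p}d^{\epsilon/3}\|X\|_p^p$. Let $M\to\infty$ and use $\operatorname{tr}Y^p\le h^\epsilon\operatorname{tr}Y^3$.

THEOREM 3.4. *If $2<p<\infty$, then $C_p(2)\le3(p-1)$.*

PROOF. Write a $2\times2$ matrix as $A=m(A)I+A^\circ$, where $A^\circ$ has trace zero and eigenvalues $\pm\rho(A)$. Then $\rho$ is a Euclidean norm on the plane of matrices of trace zero, and

$$A\preceq B\iff\rho(B-A)\le m(B)-m(A).$$

Let $\pi_t$ be the projection of that plane on the disc $\rho\le t$. Since $\pi_t$ reduces distances, the map $G(A)=m(A)I+\pi_t(A^\circ)$ is increasing. Also $G(0)=0$. With $Z=G(Y)$, (2.1) yields

$$\int(\rho(Y)-t)_+\,[\rho(X)-\rho(Y)]\ge0.$$

By Schwarz's inequality, $\int(\rho(Y)-t)_+^2\le\int(\rho(X)-t)_+^2$. Integration against $t^{p-3}dt$ gives $\int\rho(Y)^p\le\int\rho(X)^p$.

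Put $V=2\rho(Y)+|X|$. Since $2\rho(X)\le\lambda(X)$ and $|X|\le2\lambda(X)$, we have $(\int V^p)^{1/p}\le3\|X\|_p$. If $l$ is the smaller eigenvalue of $Y$, then

$$h\operatorname{tr}Y=|Y|^2+l(h-l)\le|Y|^2+2\rho(Y)|Y|.$$

Apply (3.5) with $j=2$ and $\epsilon=p-2$. The finite number $J=\int w^\epsilon|Y|^2$ satisfies $J\le(p-1)\int w^\epsilon|Y|V$. Hence

$$J\le(p-1)^2\int w^\epsilon V^2\le(p-1)^2J^{\epsilon/p}\Big(\int V^p\Big)^{2/p},$$

so that $J^{1/p}\le3(p-1)\|X\|_p$. Let $M\to\infty$ and use $\operatorname{tr}Y^p\le h^\epsilon|Y|^2$.

**4. Examples.** We write $k=d-1$. For $0<\theta<1$, let $\mathcal A_\theta$ be the set of matrices $\theta I+(1-\theta)ee^T$ with $|e|=1$. In the main example the conditional expectation takes values close to multiples of such matrices, and grows geometrically in a region where the data vanish.

LEMMA 4.1. *Let $r>1$ and $\sigma=\theta(r+1)/(1+\theta)$. Suppose $A\in\mathcal A_\theta$, $|u|=1$ and $u^TAu=\sigma/r$. Then there is $A'\in\mathcal A_\theta$ with $A'\preceq rA$ and $A'u=rAu$. In particular, $u^TA'u=\sigma$.*

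PROOF. Since $A^2=(1+\theta)A-\theta I$, we have $|rAu|^2=r\theta$. The vector $y=rAu-\theta u$ therefore satisfies

$$y^Tu=\sigma-\theta>0,\qquad|y|^2=r\theta-2\theta\sigma+\theta^2=(1-\theta)(\sigma-\theta).$$

Thus $A'=\theta I+yy^T/(\sigma-\theta)$ belongs to $\mathcal A_\theta$, and $A'u=rAu$. The quadratic form of $rA-A'$ is positive on the hyperplane $y^\perp$. The matrix annihilates $u$, which lies outside that hyperplane. Hence $rA-A'\succeq0$.

The next lemma is a case of the decomposition of Sturm and Zhang [11].

LEMMA 4.2. *If $\Gamma$ is positive definite and $\operatorname{tr}\Gamma Q=0$, then $\Gamma=\sum_{i=1}^dx_ix_i^T$ with $x_i\ne0$ and $x_i^TQx_i=0$.*

PROOF. The quadratic form of $\Gamma^{1/2}Q\Gamma^{1/2}$ has trace zero, so it vanishes at some unit vector. Its restriction to the orthogonal complement again has trace zero. By induction it vanishes at each member of an orthonormal basis $\{f_i\}$. Take $x_i=\Gamma^{1/2}f_i$.

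THEOREM 4.1. *Let $d\ge3$, $k^{-1/2}<\theta<1$, and $p_\theta<p<\infty$, where*

$$p_\theta=2+\frac{(1+\theta)(k\theta^2+1)}{(1-\theta)(k\theta^2-1)}.$$

*Then $C_p(d)=\infty$, even if only finite rooted trees are admitted. Moreover, there are a countable probability space, a σ-lattice $\mathfrak M$ and a random matrix $0\preceq X\preceq I$ with $\|E(X\mid\mathfrak M)\|_p=\infty$.*

PROOF. We first choose the constants. Every $A\in\mathcal A_\theta$ has $\operatorname{tr}A=1+k\theta$ and $\operatorname{tr}A^2=\gamma\operatorname{tr}A$, where $\gamma=(1+k\theta^2)/(1+k\theta)$. As $r\downarrow1$, the number $\sigma$ of Lemma 4.1 tends to $\sigma_1=2\theta/(1+\theta)\in(\theta,1)$, and

$$\sigma_1-\gamma=\frac{(1-\theta)(k\theta^2-1)}{(1+\theta)(1+k\theta)}>0.$$

For $r>1$ near $1$ we therefore have $\theta<\sigma<1$ and $\sigma/r>\gamma$. Define

$$q=\frac{\sigma-\gamma}{\sigma/r-\gamma},\qquad c=\frac{q-1}{1+k\theta}.$$

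Then $q>r$. Since $q-1=\sigma(1-1/r)/(\sigma/r-\gamma)$,

$$\lim_{r\downarrow1}\frac{\log q}{\log r}=\frac{\sigma_1}{\sigma_1-\gamma}=p_\theta-1.$$

Fix $r$ so near $1$ that

$$r<q<r^{p-1}.\tag{4.1}$$

Next we build a tree with its root at level $N$ and its leaves at level $0$. Each point $\omega$ will carry a matrix $A_\omega\in\mathcal A_\theta$ and a vector $x_\omega\ne0$ such that

$$x_\omega^TA_\omega x_\omega=\sigma|x_\omega|^2.\tag{4.2}$$

At the root choose any such pair with $|x_\omega|^2=q^{-N}$. Given a point $\omega$ of positive level, put

$$\Gamma_\omega=x_\omega x_\omega^T+c|x_\omega|^2A_\omega.$$

By the definitions of $c$ and $q$,

$$\operatorname{tr}\Gamma_\omega=q|x_\omega|^2,\qquad\operatorname{tr}\Gamma_\omega A_\omega=[\sigma+(q-1)\gamma]\,|x_\omega|^2=\frac\sigma r\operatorname{tr}\Gamma_\omega.$$

Lemma 4.2, with $Q=A_\omega-(\sigma/r)I$, writes $\Gamma_\omega$ as a sum of $d$ terms $x_\xi x_\xi^T$. We take the indices $\xi$ as the children of $\omega$. Lemma 4.1 supplies $A_\xi\in\mathcal A_\theta$ with

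$$A_\xi\preceq rA_\omega,\qquad(rA_\omega-A_\xi)x_\xi=0,$$

and (4.2) holds at $\xi$. This completes the inductive step.

For $\omega$ at level $n$ set

$$Y^*(\omega)=r^nA_\omega,\qquad\mu\{\omega\}=cr^{-n}|x_\omega|^2,$$

and, except at the root, $\Lambda_\omega=x_\omega x_\omega^T$. The sum of $|x_\omega|^2$ over level $n$ is $q^{-n}$. So this level has mass $c(rq)^{-n}$, and the total mass is bounded in $N$.

Define $X^*$ by (2.3) with $Y=Y^*$, so that $Y^*=E(X^*\mid\mathfrak M)$. Explicitly,

$$X^*(\omega)=\begin{cases}A_\omega+c^{-1}x_\omega x_\omega^T/|x_\omega|^2&\text{at the leaves},\\0&\text{at levels }1,\dots,N-1,\\-c^{-1}r^Nx_\omega x_\omega^T/|x_\omega|^2&\text{at the root}.\end{cases}$$

It remains to remove the value at the root. Let $X$ be $X^*$ with that value replaced by $0$, and let $Y=E(X\mid\mathfrak M)$. Then $0\preceq X\preceq(1+1/c)I$. Since projection reduces distances,

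$$\int|Y-Y^*|^2\le\int|X-X^*|^2=c^{-1}(r/q)^N.$$

The integral of $|Y^*|^2$ over level $n$ is at least $c(r/q)^n$. Fix $j$ with $(r/q)^j\le c^2/4$ and take $n=N-j$. By the triangle inequality, the integral of $|Y|^2$ over level $n$ is at least $c(r/q)^n/4$. Its mean over that level is thus at least $r^{2n}/4$. By Jensen's inequality and (4.1),

$$\int|Y|^p\ge c\,2^{-p}(r^{p-1}/q)^{N-j}\to\infty\qquad(N\to\infty).$$

All norms on $d\times d$ matrices are equivalent, so the first assertion follows.

For the second, choose a sequence of these trees, the $i$th having $\int|Y|^p\ge2^i$. Multiply the masses of the $i$th by $2^{-i}$, and form the disjoint union with its σ-lattice of upper sets. The total mass is finite and the projection acts on each tree separately, so $\int|Y|^p=\infty$. Finally normalize $\mu$ and divide $X$ by $1+1/c$.

COROLLARY 4.1. *The exponent $p(d)$ is finite for $d\ge3$ and satisfies* (1.1).

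PROOF. Finiteness follows from Theorem 4.1. The lower bound follows from Corollary 3.1 and Theorem 3.3. For the upper bound, let $k\ge3$ and $\theta=(2/k)^{1/3}=2(4k)^{-1/3}$. Then $k\theta^2=2/\theta$, and

$$p_\theta=3+\frac{6\theta}{(1-\theta)(2-\theta)}.$$

For instance, $3.3\le p(251)<3.84$. For $d=3$ the choice $\theta=5/6$ gives $p(3)<70$.

THEOREM 4.2. *If $d\ge2$, then $C_\infty(d)=\infty$, even if only finite binary trees are admitted.*

PROOF. It suffices to treat $d=2$, since the matrices below may be bordered with zeros. Let $L$ be a positive integer and $\delta=1/L$. Consider the circle of matrices $R$ with trace zero and $\rho(R)=1$; these satisfy $R^2=I$. Each $R$ has two neighbors $R_\pm$ on the circle with $\rho(R-R_\pm)=\delta$, and $R_++R_-=(2-\delta^2)R$. Thus the matrices $S_\pm=(R-R_\pm)/\delta$ lie on the circle, and $S_++S_-=\delta R$.

Take a binary tree with its root at level $L^2$ and its leaves at level $0$. Label the root by any $R$, and label the children of a point labelled $R$ by $R_\pm$. At a point $\omega$ with level $n$ and label $R$, set

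$$Y(\omega)=(2+n\delta)I+R,$$

and assign to its children the matrices

$$\Lambda_\pm=\tfrac12n\delta\,\mu\{\omega\}(I-S_\pm)\succeq0.$$

The corresponding increments of $Y$ are $\delta(I+S_\pm)\succeq0$, and $\Lambda_\pm$ annihilates them. Choose the masses successively from the root downward, so large that $\Lambda_\omega\preceq\frac12\mu\{\omega\}I$. By Lemma 2.2, $Y=E(X\mid\mathfrak M)$ for

$$X(\omega)=2I+(1+n\delta^2/2)R+\Lambda_\omega/\mu\{\omega\}.$$

Since $n\delta^2\le1$, we have $0\preceq X\preceq4I$. But $\lambda(Y)=L+3$ at the root.

THEOREM 4.3. *If $d\ge2$ and $1\le p<2$, then $C_p(d)\ge\frac29(d-1)^{1/p-1/2}$.*

PROOF. Put $\theta=k^{-1/2}$, $a=(1+\theta)/2$ and $A(e)=\theta I+(1-\theta)ee^T$. Let $\Omega=\{0,1\}\times S^{d-1}$, each sphere carrying the uniform probability measure. Define

$$Y(0,f)=aff^T,\qquad Y(1,e)=A(e),$$
$$X(0,f)=(a+2/a)ff^T,\qquad X(1,e)=0.$$

Let $\mathfrak M$ consist of the Borel sets $U$ for which $\omega\in U$ and $Y(\omega)\preceq Y(\omega')$ imply $\omega'\in U$. Then $Y\in K$.

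Let $(e,e')$ be a uniformly distributed orthonormal pair, and put

$$u=e+(k\theta)^{1/2}e',\qquad z=A(e)u,\qquad f=z/|z|.$$

Then $u^Tz=2$ and $|z|^2=2a$, so $Y(0,f)=zz^T/2$. The difference $Y(1,e)-Y(0,f)$ annihilates $u$. It is nonnegative definite by Schwarz's inequality for the form $A(e)$. Both $e$ and $f$ are uniformly distributed, so every $Z\in K$ satisfies $Z(0,f)\preceq Z(1,e)$ almost surely.

By orthogonal invariance and $(u^Tf)^2=2/a$, there is $\beta\ge0$ such that

$$E(uu^T\mid e)=A(e),\qquad E(uu^T\mid f)=(2/a)ff^T+\beta(I-ff^T).$$

Therefore

$$(Y-X,Z)=E\,u^T[Z(1,e)-Z(0,f)]u+\beta\,E\operatorname{tr}(I-ff^T)Z(0,f).$$

Both terms are nonnegative for $Z\in K$, and both vanish for $Z=Y$. By (2.2), $Y=E(X\mid\mathfrak M)$. Finally, $\|X\|_p=a+2/a\le9/2$, while $\|Y\|_p^p\ge k\theta^p=k^{1-p/2}$.

This completes the proof of statements (a)–(d) of the introduction.

REMARK 4.1. The condition $Z\succeq0$ is not used in the proof of Lemma 2.2. Theorems 4.1 and 4.2 therefore remain true if it is omitted from the definition of $K$.

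**5. Applications.** Let $S_1,\dots,S_m$ be sample covariance or mean square matrices, with positive weights $n_i$, and let a partial order be given on the indices. The matrix form of Brunk's normal extremum problem is

$$\text{to minimize }\sum n_i|S_i-\Sigma_i|^2\quad\text{subject to }\Sigma_i\succeq0,\text{ and }\Sigma_i\preceq\Sigma_j\text{ whenever }i\text{ precedes }j.$$

Least squares problems of this kind arise for multivariate variance components [5]. The solution is $\hat\Sigma=E(S\mid\mathfrak M)$, where $\mathfrak M$ is the family of upper sets. By Corollary 3.1,

$$\sum n_i\operatorname{tr}\hat\Sigma_i^p\le\sum n_i\operatorname{tr}S_i^p\qquad(2\le p\le3),$$

whatever the order, the weights and the size of the matrices. For $p>3$ and $d$ sufficiently large, Theorem 4.1 shows that no constant factor makes this true for all orders and weights.

The branching in our trees cannot be avoided.

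REMARK 5.1. *If the order is linear and $0\preceq S_i\preceq I$ for all $i$, then $\hat\Sigma_i\preceq(1+\sqrt d)I$ for all $i$.*

To see this, put $\hat\Sigma_0=0$ and $D_i=\hat\Sigma_i-\hat\Sigma_{i-1}$. Subtracting $D_i$ from every $\hat\Sigma_j$ with $j\ge i$ gives an element of $K$. By (2.1), $\sum_{j\ge i}n_j\operatorname{tr}(S_j-\hat\Sigma_j)D_i\ge0$, whence $\operatorname{tr}\hat\Sigma_iD_i\le\operatorname{tr}D_i$. It follows that $\operatorname{tr}\hat\Sigma_i^2-\operatorname{tr}\hat\Sigma_{i-1}^2\le2\operatorname{tr}D_i$. Summation gives $|\hat\Sigma_m-I|^2\le d$.

Brunk's applications to maximum likelihood rest on his Theorem 3.2, which shows that one projection solves the extremum problem for every convex $\Phi$. By his identity (3.18), the matrix form of that theorem's inequality is

$$(X-Y,\ \phi(Y)-\phi(Z))\ge0\quad\text{for all }Z\in K.\tag{5.1}$$

COROLLARY 5.1. *Let $\Phi$ be convex and continuously differentiable on $[0,\infty)$, with $\Phi(0)=\phi(0)=0$. If* (5.1) *holds on two ordered points of equal mass for all $d$ and all $X\succeq0$, then $\Phi(y)$ is a multiple of $y^2$.*

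PROOF. Use the data (3.3). The choice $Z=0$ gives (3.4), so $\phi$ is operator convex. The choice $D=0$, with $u$ arbitrary, gives $\phi(Z_1)\preceq\phi(Z_2)$ whenever $0\preceq Z_1\preceq Z_2$. A nonnegative function with this property for matrices of every size is concave ([2], Theorem V.2.5). Hence $\phi$ is linear.
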